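# THE MODIFIED LEVENBERG-MARQUARDT METHOD WITH PARAMETER $\mu\|F\|^2$ CAN APPROACH THE SOLUTION SET CUBICALLY WITHOUT CONVERGING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Fan's modified Levenberg-Marquardt method takes two steps with one Jacobian and the parameter $\mu_k\|F_k\|^\delta$, $1\le\delta\le2$. We show that for $\delta=2$, without a local error bound, the second step can move the iterates among the solutions in a prescribed way while the residual tends to zero cubically, or with any integer order $q\ge2$. Given the constants of the algorithm and finitely many sufficiently close points on a line, we construct a planar polynomial system with exactly these roots. Every sequence of roots without immediate repetitions is followed from some starting point, and no step is rejected. In higher dimensions the iterates can asymptotically follow a rescaled copy of any polynomial map with a compact trapping region, from an open set of starting points. In contrast, for analytic systems, bounded iterates with vanishing residual converge if $\delta<2$ or if the second step is safeguarded.

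## 1. INTRODUCTION

This paper concerns the system of nonlinear equations

$$F(x)=0,\tag{1.1}$$

where $F:R^n\to R^n$ is smooth. We write $J$ for its Jacobian, $X^*$ for its solution set and $\|\cdot\|$ for the Euclidean norm. At an iterate $x_k$ we put $F_k=F(x_k)$ and $J_k=J(x_k)$.

The Levenberg-Marquardt (LM) step $d_k$ is defined by

$$(J_k^TJ_k+\lambda_kI)d_k=-J_k^TF_k,\qquad \lambda_k=\mu_k\|F_k\|^\delta.\tag{1.2}$$

Yamashita and Fukushima [14] took $\delta=2$ and obtained quadratic convergence from the local error bound $\|F(x)\|\ge c\operatorname{dist}(x,X^*)$. Fan and Yuan [9] extended this to $\delta\in[1,2]$. For the same range, Fan [6] added a second step with the same matrix,

$$(J_k^TJ_k+\lambda_kI)\hat d_k=-J_k^TF(y_k),\qquad y_k=x_k+d_k,\tag{1.3}$$

and controlled $s_k=d_k+\hat d_k$ by a ratio test. Variants with more steps or with a line search appear in [7, 8].

Two theorems are proved in [6]. Under Lipschitz assumptions, $J_k^TF_k\to0$. Under the error bound, the local convergence is cubic. The second proof first shows that $\operatorname{dist}(x_k,X^*)$ decreases cubically and then deduces convergence to a single solution. We ask whether the error bound can be removed from this deduction, and whether the first theorem can be improved to convergence of the iterates when $F$ is analytic.

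There are reasons to expect positive answers. Absil, Mahony and Andrews [1] proved that bounded iterates of descent methods converge for analytic cost functions, under descent conditions that a nearly singular LM matrix need not satisfy. Ahookhosh et al. [2] proved local convergence of an LM method for analytic systems when the exponent is below a threshold that depends on the problem. For Hölderian error bounds, see also [13]. The cycling examples of Dai [5] for BFGS and of Mascarenhas [12] for BFGS and Gauss-Newton cluster at nonstationary points, which the first theorem of [6] excludes. Griewank and Osborne [10] found divergent and chaotic behaviour of Newton's method near an irregular singular root, but their iteration has neither regularization nor a descent test.

We show that both answers are negative for $\delta=2$, even for polynomials. Fix any admissible constants of the algorithm and an integer $q\ge2$.

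- For any two or more points on a line, finite in number and satisfying the explicit distance bound (3.1), there is a planar polynomial system with exactly these roots on which the method can visit the roots in every order without immediate repetitions. The residual and the distance to $X^*$ tend to zero with order exactly $q$ (Theorem 3.5). Three isolated roots therefore suffice for uncountably many patterns of jumps.
- Any one periodic order can be realized from an open set of starting points. With $l$ further variables, the iterates can also follow, up to rapidly vanishing errors, a suitably rescaled copy of any polynomial map of $R^l$ that sends a compact set into its interior (Theorem 3.6).

All steps in these runs pass the ratio test. Like [5, 12], we prescribe the behaviour first and interpolate afterwards. Here, however, one polynomial must produce infinitely many jumps with doubly exponential accuracy. This is possible because (1.3) combines a Jacobian and a function value taken at different points. We put $x_k$ and $y_k$ near two tangent parabolas, on which a polynomial can be prescribed independently to high order. The resulting systems have large degree and depend on the constants of the algorithm. All statements refer to exact arithmetic.

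Section 2 recalls the algorithm and gives an explicit example of degree eight, with a linearly decreasing residual, that needs no fine tuning of the constants. Section 3 contains the main construction. Section 4 shows that it needs both $\delta=2$ and the second step, and that the distance bound is nearly necessary.

## 2. THE MODIFIED LM ALGORITHM AND AN EXPLICIT EXAMPLE

**2.1. The algorithm and its predicted reduction.** Following [6], let $r_k=Ared_k/Pred_k$, where

$$Ared_k=\|F_k\|^2-\|F(x_k+s_k)\|^2,$$

$$Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2+\|F(y_k)\|^2-\|F(y_k)+J_k\hat d_k\|^2 .$$

**Algorithm 2.1** (Fan [6]).

Step 1. Choose $x_1$, $\mu_1>m>0$, $0<p_0\le p_1\le p_2<1$ and $\delta\in[1,2]$. Put $k=1$.

Step 2. Stop if $J_k^TF_k=0$. Otherwise compute $s_k=d_k+\hat d_k$ from (1.2) and (1.3).

Step 3. Put $x_{k+1}=x_k+s_k$ if $r_k\ge p_0$, and $x_{k+1}=x_k$ if not.

Step 4. Let $\mu_{k+1}$ be $4\mu_k$, $\mu_k$ or $\max\{\mu_k/4,m\}$ according as $r_k<p_1$, $p_1\le r_k\le p_2$ or $r_k>p_2$. Increase $k$ and return to Step 2.

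We call an iteration *very successful* if $r_k>p_2$. If $(J^TJ+\lambda I)d=-J^Tb$, then $\|b\|^2-\|b+Jd\|^2=\|Jd\|^2+2\lambda\|d\|^2$. Hence

$$Pred_k=\|J_kd_k\|^2+\|J_k\hat d_k\|^2+2\lambda_k\big(\|d_k\|^2+\|\hat d_k\|^2\big)\ge\lambda_k\|s_k\|^2.\tag{2.1}$$

**2.2. A system of degree eight.** Put $\omega=(5/6)^6$, $\theta=(5-\omega)/6$, $\gamma=(1-\theta)^2/\omega$ and

$$b=\frac{73/25-72\gamma+(2\theta-1)/\omega}{24/625+2\gamma}\approx-18.16,\qquad c=15625\gamma-625+25b\approx1230.5 .$$

For $x=(t,w,v)\in R^3$ and $e=w-t^2$, define

$$F(x)=\Big(t^6,\ \ \tfrac1{10}\big(t^4e+bt^2e^2+ce^3\big),\ \ \tfrac1{10}\big(t^6v+\tfrac{625}{\omega}\,t^2e^2(v^2+v-1)\big)\Big).\tag{2.2}$$

Its solution set is the $v$-axis.

**Theorem 2.2.** *There are $\mu_*>0$ and a nonempty open set of starting points with the following property. If $\delta=2$, $p_1\le4/5$ and $0<m<\mu_1\le\mu_*$, then Algorithm 2.1 applied to (2.2) accepts every step, and*

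$$\|F(y_k)\|\le\tfrac12\|F_k\|,\qquad \|F_{k+1}\|\le\tfrac14\|F_k\|,\qquad (t_k,w_k)\to0 .$$

*However, $|v_k|<1/4$ for odd $k$ and $|v_k-1|<1/4$ for even $k$.*

*Proof.* For $t>0$ put $z=w/t^2$ and $\varphi(z)=(z-1)+b(z-1)^2+c(z-1)^3$. Then $F=t^6\Phi(z,v)$, where

$$\Phi=\Big(1,\ \tfrac1{10}\varphi(z),\ \tfrac1{10}\big(v+\tfrac{625}\omega(z-1)^2(v^2+v-1)\big)\Big).$$

With $D=\operatorname{diag}(t,t^2,1)$ we have $JD=t^6K$, where $K=(6\Phi-2z\Phi_z,\ \Phi_z,\ \Phi_v)$ is nonsingular at $z=1$. The steps $d=D\xi$ and $\hat d=D\eta$ satisfy

$$M\xi=-K^T\Phi,\qquad M\eta=-(1+\xi_1)^6K^T\Phi\Big(\frac{z+\xi_2}{(1+\xi_1)^2},\,v+\xi_3\Big),$$

where $M=K^TK+\mu\|\Phi\|^2D^2$. We mark quantities at the trial point $x+d+\hat d$ by a plus sign.

First let $\mu=0$ and put $\sigma=24/25$. Then $\xi=-(1,2z,0)/6$ and $K\eta=-\omega\Phi(\sigma z,v)$. The first two rows give

$$t^+=\theta t,\qquad z^+=\frac{(2\theta-1)z+\omega g(z)}{\theta^2},\qquad g(z)=\frac{\varphi(z)-\varphi(\sigma z)}{\varphi'(z)} .$$

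The choice of $c$ gives $g(1)=-\varphi(\sigma)=\gamma$ and $\varphi'(\sigma)=75\gamma-2+b/25$. The choice of $b$ then gives

$$g'(1)=1-\sigma\varphi'(\sigma)-2b\gamma=(1-2\theta)/\omega .$$

Thus $z^+=1$ and $dz^+/dz=0$ at $z=1$. There the third row gives $v^+=1-v^2$. So the map $\Gamma:(z,v)\mapsto(z^+,v^+)$ exchanges $(1,0)$ and $(1,1)$, and the derivative of $\Gamma\circ\Gamma$ at $(1,0)$ is triangular with zero diagonal. In a suitable norm, $\Gamma\circ\Gamma$ maps every small closed ball about $(1,0)$ into the concentric ball of half the radius.

For $v\in\{0,1\}$ we have

$$1\le\|\Phi(1,v)\|^2\le1.01,\qquad \omega^2\|\Phi(\sigma,v)\|^2<0.14,\qquad\theta^{12}<0.05 .$$

At the two points of the cycle it follows that

$$r>\frac{1-0.0505}{1.15}>\frac45,\qquad \frac{\|F(y)\|}{\|F(x)\|}<\frac12,\qquad\frac{\|F^+\|}{\|F(x)\|}<\frac14,\qquad 0<\frac{t^+}t<\frac45.\tag{2.3}$$

The four quantities in (2.3), and also $z^+$ and $v^+$, extend continuously as functions of $(\mu,t,z,v)$ to neighbourhoods of $(0,0,1,0)$ and $(0,0,1,1)$. Fix a sufficiently small ball $B$ about $(1,0)$, and then sufficiently small $\mu_*,\tau>0$. Two consecutive steps with parameters in $[0,\mu_*]$, started from $0<t<\tau$ and $(z,v)\in B$, satisfy (2.3) and the stated bounds on $v$, and return $(z,v)$ to $B$. Since $r>p_1$, both steps are accepted and $\mu$ does not increase. Induction finishes the proof. $\square$

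By the same continuity argument, the conclusion persists under small changes of the coefficients of the monomials $t^{6-2i}w^iv^j$, $0\le i\le3$, $0\le j\le2$. The example also shows that testing whether the first step reduces the residual does not prevent oscillation.

## 3. PRESCRIBED ORBITS OF THE MODIFIED LM ALGORITHM

In this section $\delta=2$, and the other constants of Algorithm 2.1 are arbitrary but fixed. We write $x=(t,w,v)\in R\times R\times R^l$ and $n=l+2$. When $l=0$, everything involving $v$ is omitted. The notation of Section 2.2 is no longer in use.

**Assumption 3.1.** (a) $q\ge2$ is an integer, and $\mathcal A\subset R$ is a finite set with at least two elements.

(b) $V\subset R^l$ is nonempty and compact, and $T:R^l\to R^l$ is a polynomial map with $T(V)\subset\operatorname{int}V$.

(c) For all $a,b\in\mathcal A$ and $v\in V$,

$$2\mu_1\big((a-b)^2+\|T(v)-v\|^2\big)<\frac1{p_2}-1.\tag{3.1}$$

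Condition (c) only fixes a scale. It holds after $\mathcal A,V,T$ are replaced by $\epsilon\mathcal A$, $\epsilon V$, $\epsilon T(\cdot/\epsilon)$ with $\epsilon$ small. For $l=0$ and the values $\mu_1=10^{-5}$, $p_2=0.75$ used in [6], it allows $\mathcal A$ to have diameter $100$. (The experiments in [6] take $\delta=1$.) We fix $\kappa\in(0,1)$ so small that (3.1) remains true when $\kappa^2$ is added to its left side.

The construction starts from a finite list of *moves* $j=1,\dots,S$. Move $j$ consists of distinct $\alpha_j,\beta_j\in\mathcal A$ and a number $m_j\in(0,\mu_1]$. It will describe a jump from $w\approx\alpha_j$ to $w\approx\beta_j$ made with $\mu_k=m_j$. Put

$$N=3q+10,\qquad P=8SN,\qquad\theta=1-\frac1P,\qquad c_j=\frac{P-1-\kappa}{\beta_j-\alpha_j}.$$

Choose $z_1,\dots,z_S\in(0,1)$ so that the $2S$ numbers

$$z_j,\qquad \hat z_j=\theta^{-2}\big(z_j-c_j/P^2\big)\tag{3.2}$$

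are distinct. Only finitely many hyperplanes have to be avoided. Finally, let $Z_j(t,z)$ be polynomials, to be chosen in Section 3.4, and define

$$X_j(t,z,v)=(t,\ \alpha_j+t^2z,\ v),\qquad \Theta_j(t,z,v)=\big(t^q,\ \beta_j+t^{2q-1}Z_j(t,z),\ T(v)\big).$$

We seek a polynomial $F$ whose trial step takes $X_j(t,z,v)$ very close to $\Theta_j(t,z,v)$ whenever $|z-z_j|\le t$.

**3.1. The two steps for a model system.** Fix $j$, translate $w$ so that $\alpha_j=0$, and write $c=c_j$, $\mu=m_j$ and $\ell=\beta_j-\alpha_j$.

Let $\mathcal R$ be the ring of quotients $f/(1+th)$, where $f,h$ are polynomials in $(t,z,v)$. A square matrix over $\mathcal R$ is invertible over $\mathcal R$ if its determinant at $t=0$ is a nonzero constant. In this subsection $O(t^i)$ denotes a quantity with entries in $t^i\mathcal R$. Such a quantity is also $O(t^i)$ in the usual sense, uniformly for bounded $(z,v)$.

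The model system is

$$G=t^Pg,\qquad g=g_j=(1+cw,\ t^2w,\ t^2v).$$

Let $D=\operatorname{diag}(t,1,I)$. The Jacobian of $G$ with respect to $(t,w,v)$ satisfies $G'D=t^PA$, where

$$A=EB,\qquad E=\operatorname{diag}(1,t^2,t^2I),\qquad B=\begin{pmatrix}P(1+cw)&c&0\\(P+2)w&1&0\\(P+2)v&0&I\end{pmatrix}.$$

From now on we substitute $w=t^2z$ in these expressions. The LM step for $G$ at $X_j(t,z,v)$ is $D\xi$, where

$$M\xi=-A^Tg,\qquad M=A^TA+\mu\|g\|^2D^2=\begin{pmatrix}P^2&Pc&0\\Pc&c^2+\mu&0\\0&0&\mu I\end{pmatrix}+O(t^2).\tag{3.3}$$

The displayed constant matrix is positive definite, and $\det B=P$ at $t=0$. So $M$ and $B$ are invertible over $\mathcal R$. Define $(\tilde t,\tilde z,\tilde v)$, $\eta$ and $Y$ by

$$X_j(\tilde t,\tilde z,\tilde v)=X_j(t,z,v)+D\xi,\qquad D\eta=\Theta_j(t,z,v)-X_j(\tilde t,\tilde z,\tilde v),\qquad A^TY=-M\eta.\tag{3.4}$$

Thus $D\eta$ is the desired second step, and $t^PY$ is the function value that produces it.

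**Lemma 3.2.** *We have*

$$\xi=(-1/P,0,0)+O(t^2),\qquad\tilde z=\theta^{-2}(z-c/P^2)+O(t^2),\tag{3.5}$$

$$\eta=(-\theta,\ \ell,\ T(v)-v)+O(t),\qquad A\eta=(-\kappa,0,0)+O(t),\qquad t^2Y\in\mathcal R^n.\tag{3.6}$$

*Moreover, there is a polynomial vector $W_j$ such that*

$$\tilde t^{\,P-2}\,W_j(\tilde t,\tilde z,\tilde v)=t^PY+O(t^{P-2+N}).\tag{3.7}$$

*If $l=0$, the first component of $W_j(t,z)$ has the form $t^2(\kappa\theta^{-P}+O(t))$.*

*Proof.* Let $\xi_0=(-1/P,0,0)$. Then $g+A\xi_0=-(2t^2/P)(0,w,v)$. All rows of $A$ except the first are $O(t^2)$, so

$$M(\xi-\xi_0)=-A^T(g+A\xi_0)-\mu\|g\|^2D^2\xi_0=(\mu t^2/P,\,0,\,0)+O(t^4).$$

By (3.3), $\xi-\xi_0=O(t^2)$ and $\xi_2=-ct^2/P^2+O(t^4)$. Since $\tilde t=t(1+\xi_1)$ and $\tilde z=(z+\xi_2/t^2)/(1+\xi_1)^2$, we obtain (3.5).

The formula for $\eta$ follows from (3.4) and $q\ge2$. The one for $A\eta$ follows from $-P\theta+c\ell=-\kappa$. Also,

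$$Y=-A\eta-\mu\|g\|^2E^{-1}B^{-T}D^2\eta,\tag{3.8}$$

which shows that $t^2Y\in\mathcal R^n$.

Equation (3.7) asks that

$$(1+\xi_1)^{2-P}t^2Y-W_j(\tilde t,\tilde z,\tilde v)=O(t^N).$$

Start with $W_j=0$. If the left side equals $t^ih(z,v)+O(t^{i+1})$, then $h$ is a polynomial vector, and we add $\theta^{-i}t^ih(\theta^2z+c/P^2,v)$ to $W_j(t,z,v)$. By (3.5), the new left side is $O(t^{i+1})$. Doing this for $i=0,\dots,N-1$ gives (3.7).

Let $l=0$. At $t=0$ we have $D^2\eta=(0,\ell)$, and the first row of $B^T$ is $(P,0)$. So the first component of $B^{-T}D^2\eta$ is $O(t)$, and (3.8) gives $Y_1=\kappa+O(t)$. The last assertion now follows from the construction of $W_j$. $\square$

**3.2. Interpolation along tangent parabolas.** Let $I_j$ and $\hat I_j$ be the $N$-th powers of the polynomial ideals $(t,z-z_j)$ and $(t,z-\hat z_j)$, in the variables $(t,z,v)$.

**Lemma 3.3.** *Let $e\ge4SN$ be an integer, and let $H_j,\hat H_j$ be polynomials in $(t,z,v)$. There is a polynomial $U(t,w,v)$, vanishing on $\{0\}\times\mathcal A\times R^l$, such that for every $j$ the function $t^{-e}\,U\circ X_j$ is a polynomial congruent to $H_j$ modulo $I_j$ and to $\hat H_j$ modulo $\hat I_j$.*

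*Proof.* The nodes (3.2) are distinct. Apply Hermite interpolation in $z$ to the coefficient of each monomial in $(t,v)$. This gives a polynomial $H$ of degree less than $2SN$ in $z$ that is congruent to $H_j$ modulo $(z-z_j)^N$ and to $\hat H_j$ modulo $(z-\hat z_j)^N$, for all $j$. Since $e\ge4SN$, each

$$U_a=t^eH\big(t,(w-a)/t^2,v\big),\qquad a\in\mathcal A,$$

is a polynomial divisible by $t$.

The ideals $(t,w-a)^{e+N}$, $a\in\mathcal A$, are pairwise comaximal. By the Chinese remainder theorem, there is a polynomial $U$ congruent to $U_a$ modulo $(t,w-a)^{e+N}$ for every $a$. Under the substitution $w=a+t^2z$, each element of this ideal becomes a multiple of $t^{e+N}$. Hence $U$ has the required properties. $\square$

Applying the lemma to each component with $e=P-2$, we obtain a polynomial map $F:R^n\to R^n$ that vanishes on $\{0\}\times\mathcal A\times R^l$ and satisfies

$$t^{2-P}F\circ X_j\equiv t^2g_j\pmod{I_j},\qquad t^{2-P}F\circ X_j\equiv W_j\pmod{\hat I_j}.\tag{3.9}$$

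When $l=0$ we choose the first component differently, in order to exclude other roots. The first components of $t^2g_j$ and $W_j$ have the form $t^2(C+th(t,z))$ with a constant $C>0$. Truncation of the binomial series gives polynomials $H_j,\hat H_j$ such that $t^2H_j^2$ and $t^2\hat H_j^2$ agree with them modulo $t^N$. Take $U$ from Lemma 3.3 with $e=P/2$, and let the first component of $F$ be

$$U^2+\prod_{a\in\mathcal A}\big(t^2+(w-a)^2\big)^{P+N}.$$

Then (3.9) still holds, and $X^*=\{0\}\times\mathcal A$.

**3.3. Properties of the trial step.** We now compare the steps for $F$ with those of the model.

**Lemma 3.4.** *Let $x_k=X_j(t,z,v)$ and $\mu_k=m_j$, where $|z-z_j|\le t$ and $v\in V$. Uniformly as $t\downarrow0$, we have $J_k^TF_k\ne0$ and*

$$\|F_k\|=t^P(1+O(t)),\qquad x_k+s_k=\Theta_j(t,z,v)+O(t^{3q+1}),\tag{3.10}$$

$$Pred_k=t^{2P}\Big(1+\kappa^2+2m_j\big((\beta_j-\alpha_j)^2+\|T(v)-v\|^2\big)+O(t)\Big).\tag{3.11}$$

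*Proof.* Write $F_k=t^Pg^*$, $J_kD=t^PA^*$, $d_k=D\xi^*$ and $\hat d_k=D\eta^*$. Form $M^*$ from $A^*$ and $g^*$ as in (3.3).

By (3.9), $F-G=t^{P-2}\Psi(t,z,v)$, where the entries of $\Psi$ lie in $I_j$. At $x_k$ we have $\Psi=O(t^N)$, and its first derivatives are $O(t^{N-1})$. In the variables $(t,z,v)$, the columns of $JD$ are obtained by applying

$$t\partial_t-2z\partial_z,\qquad t^{-2}\partial_z,\qquad\partial_v$$

to $F$. Hence $g^*-g$, $A^*-A$ and $M^*-M$ are $O(t^{N-5})$. This gives the estimate of $\|F_k\|$. Since $M^{-1}$ is bounded, it also gives $\xi^*=\xi+O(t^{N-5})$. In particular $d_k\ne0$, so $J_k^TF_k\neq0$.

It follows that $y_k=X_j(t^*,z^*,v^*)$ with

$$t^*=\tilde t\,(1+O(t^{N-5})),\qquad z^*=\tilde z+O(t^{N-7}),\qquad v^*=\tilde v+O(t^{N-5}).$$

By (3.2) and (3.5), $z^*=\hat z_j+O(t)$. So each fixed element of $\hat I_j$ is $O(t^N)$ at $(t^*,z^*,v^*)$. From (3.9) and (3.7) we get

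$$F(y_k)=\tilde t^{\,P-2}\big(W_j(\tilde t,\tilde z,\tilde v)+O(t^{N-7})\big)=t^P\big(Y+O(t^{N-9})\big).$$

As $Y=O(t^{-2})$, equation (1.3) becomes

$$M^*\eta^*=-A^{*T}\big(Y+O(t^{N-9})\big)=M\eta+O(t^{N-9}).$$

Thus $\eta^*=\eta+O(t^{N-9})$. Since $N-9=3q+1$, (3.4) yields (3.10).

Finally, Lemma 3.2 shows that, up to $O(t)$,

$$A^*\xi^*=(-1,0,0),\quad A^*\eta^*=(-\kappa,0,0),\quad d_k=0,\quad\hat d_k=(0,\ \beta_j-\alpha_j,\ T(v)-v).$$

Substitution in (2.1) gives (3.11). $\square$

**3.4. Orbits of Algorithm 2.1.** Both choices of $Z_j$ below satisfy $Z_j=O(t)$ for $|z-z_j|\le t$. For a small $\tau\in(0,1/2]$ put

$$C_j=\{X_j(t,z,v):\ 0<t\le\tau,\ |z-z_j|\le t,\ v\in V\}.$$

Let $\Gamma_j(x)$ be the trial point computed from $x\in C_j$ with $\mu_k=m_j$. It depends continuously on $x$. Write $\Gamma_j(x)=(t^+,\beta_j+(t^+)^2z^+,v^+)$. By (3.10),

$$t^+=t^q(1+O(t^{2q+1})),\qquad z^+=Z_j/t+O(t^{q+1}),\qquad v^+=T(v)+O(t^{3q+1}).$$

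Since $T(V)$ is a compact subset of $\operatorname{int}V$, we may choose $\tau$ so that on every $C_j$,

$$0<t^+\le t/2,\qquad|z^+-Z_j/t|<t^+,\qquad\|v^+-T(v)\|<t^+,\qquad v^+\in V.\tag{3.12}$$

If $\Gamma_j(x)$ lies in one of the sets $C_i$, then (3.10) gives $Ared=t^{2P}(1+O(t))$. By (3.11) and the choice of $\kappa$, the iteration is then very successful, after a further reduction of $\tau$.

Put $\bar\mu_k=\max\{4^{1-k}\mu_1,m\}$. This sequence takes finitely many values. Suppose that

$$x_k\in C_{j_k},\qquad x_{k+1}=\Gamma_{j_k}(x_k),\qquad m_{j_k}=\bar\mu_k\qquad(k\ge1).\tag{3.13}$$

By induction, $\{x_k\}$ is then the sequence generated by Algorithm 2.1, and $\mu_k=\bar\mu_k$. Let $a_k=\alpha_{j_k}$ and $\varepsilon_k=\|(t_k,w_k-a_k)\|$. The ratios $\varepsilon_k/t_k$, $\|F_k\|/t_k^P$ and $t_{k+1}/t_k^q$ tend to one, so

$$r_k>p_2\ \text{ for all }k,\qquad\varepsilon_k\to0,\qquad F_k\to0,\qquad\frac{\varepsilon_{k+1}}{\varepsilon_k^{\,q}}\to1,\qquad\frac{\|F_{k+1}\|}{\|F_k\|^q}\to1.\tag{3.14}$$

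It remains to arrange (3.13). An *itinerary* is a sequence $\{a_k\}$ in $\mathcal A$ with $a_{k+1}\ne a_k$ for all $k$.

**Theorem 3.5.** *Let $\delta=2$, and let Assumption 3.1 hold with $l=0$. There is a polynomial map $F:R^2\to R^2$ with $X^*=\{0\}\times\mathcal A$ such that, for every itinerary $\{a_k\}$, some starting point gives a run of Algorithm 2.1 satisfying (3.14) with $\varepsilon_k=\|x_k-(0,a_k)\|$. In particular, $\operatorname{dist}(x_k,X^*)$ tends to zero with Q-order $q$, and $\{x_k\}$ does not converge.*

*Proof.* Take one move for each triple $(a,b,\mu)$ with distinct $a,b\in\mathcal A$ and $\mu\in\{\bar\mu_k:k\ge1\}$. Put $Z_j=2(z-z_j)$. Call a continuous path in $C_j$, defined on a compact interval, a *crossing* if $(z-z_j)/t$ equals $-1$ at one end and $1$ at the other.

By (3.12), the image of a crossing under $\Gamma_j$ has $z^+<-3/2$ at one end and $z^+>3/2$ at the other, and $0<t^+\le\tau/2\le1/4$ throughout. Let $i$ be any move with $\alpha_i=\beta_j$. Since $z_i\in(0,1)$, the continuous function $(z^+-z_i)/t^+$ is below $-1$ at one end and above $1$ at the other. Hence the image, restricted to a suitable compact subinterval, is a crossing of $C_i$.

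Given an itinerary, let $j_k$ be the move $(a_k,a_{k+1},\bar\mu_k)$. Start with the crossing $t=\tau$ of $C_{j_1}$ and apply the preceding observation repeatedly. We obtain nested nonempty compact parameter intervals. Any point of their intersection gives a sequence satisfying (3.13). $\square$

The proof above stretches the variable $z$. Contracting it instead gives an open set of starting points.

**Theorem 3.6.** *Let $\delta=2$, let Assumption 3.1 hold, and let $\{a_k\}$ be a periodic itinerary. There are a polynomial map $F:R^{l+2}\to R^{l+2}$, vanishing on $\{0\}\times\mathcal A\times R^l$, and a nonempty open set of starting points from which Algorithm 2.1 satisfies (3.14) with $\varepsilon_k=\|(t_k,w_k-a_k)\|$, and*

$$v_k\in V,\qquad\|v_{k+1}-T(v_k)\|\le\varepsilon_{k+1}\qquad(k\ge1).\tag{3.15}$$

*Every $v_1\in\operatorname{int}V$ occurs among these starting points. If $l=0$, then $X^*=\{0\}\times\mathcal A$.*

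*Proof.* Let $\nu$ be a period. Index the moves by the finitely many distinct pairs $j_k=(k\bmod\nu,\ \bar\mu_k)$, and give $j_k$ the data $(a_k,a_{k+1},\bar\mu_k)$. The pair $j=j_k$ determines its successor $j'=j_{k+1}$. Put $Z_j=tz_{j'}$. Then (3.12) shows that $\Gamma_j(C_j)\subset C_{j'}$. So (3.13) holds for every $x_1$ in the interior of $C_{j_1}$, and (3.15) follows from (3.12). $\square$

**Corollary 3.7.** *For $\delta=2$ and any admissible constants, there is a polynomial system in $R^4$ on which, from a nonempty open set of starting points, every iteration is very successful, $\|F_k\|\to0$ cubically, and the cluster points of $\{x_k\}$ form two circles of solutions.*

*Proof.* Let $q=3$ and let $\mathcal A$ have two elements. Take $V=\{v\in R^2:0.9\le\|v\|\le1.1\}$ and $T(v)=\frac12(3-\|v\|^2)Qv$, where $Q$ is the rotation by an angle $\vartheta$ with $\vartheta/\pi$ irrational. On $V$,

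$$\big|\,\|T(v)\|-1\big|=\tfrac12(\|v\|-1)^2(\|v\|+2)\le\tfrac15\big|\,\|v\|-1\big| ,$$

so $T(V)\subset\operatorname{int}V$. Rescale to satisfy (3.1), apply Theorem 3.6, and express $v_k$ in the original scale. The errors in (3.15) are summable. Hence $\|v_k\|\to1$, and $\arg v_k-k\vartheta$ converges modulo $2\pi$. Both $\{v_{2k}\}$ and $\{v_{2k+1}\}$ therefore cluster at every point of the unit circle. $\square$

These systems violate the local error bound, which would force $s_k\to0$ by [6, Lemma 3.2]. The global Lipschitz assumptions of [6, Theorem 2.3] can be arranged, at the cost of leaving the polynomial class. Compose $F$ with a smooth radial diffeomorphism from $R^n$ onto a ball, having bounded first and second derivatives and equal to the identity on a smaller ball that contains all $x_k$ and $y_k$ in its interior. The runs are unchanged.

## 4. LIMITS OF THE CONSTRUCTION

We finish by showing that the main restrictions in Section 3 cannot be removed. The argument adapts the Łojasiewicz technique of [1] and uses two classical facts.

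- *Curve selection* [11]. If $x^*$ lies in the closure of a semianalytic set, there is an analytic arc $x(s)$ with $x(0)=x^*$ that lies in the set for small $s>0$.
- *Łojasiewicz's inequality* [3, Theorem 6.4]. If $f,\psi$ are subanalytic functions with compact graphs over the same set, and $f^{-1}(0)\subset\psi^{-1}(0)$, then $|\psi|\le C|f|^\rho$ for some $C,\rho>0$.

The differentiation along an arc in the next proof is the usual argument for the Bochnak-Łojasiewicz inequality [4].

**Lemma 4.1.** *Let $F$ be real analytic and let $\mathcal B$ be a closed ball. There is $\rho\in(0,1)$ such that, whenever $x\in\mathcal B$ and $f=\|F(x)\|>0$ is sufficiently small, some $h$ satisfies*

$$\|F(x)+J(x)h\|\le f^{1+\rho},\qquad\|h\|\le f^\rho.\tag{4.1}$$

*Proof.* Put $\psi=0$ on $X^*$, and elsewhere let

$$\psi=\min_h\big\{\|F+Jh\|^2/f^2+\|h\|^2\big\}=F^T(JJ^T+f^2I)^{-1}F .$$

By Cramer's rule, the graph of $\psi$ and the sets $\{\psi\ge\epsilon\}$ are semianalytic. Suppose that $\psi$ is discontinuous at a root. Curve selection gives an analytic arc from that root on which $\psi\ge\epsilon>0$ for small $s>0$. Write $F(x(s))=s^ib+O(s^{i+1})$ with $b\ne0$ and $i\ge1$. For $h=-sx'(s)/i$ we have $F+Jh=O(s^{i+1})$. Hence $\psi(x(s))=O(s^2)$, a contradiction.

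So $\psi$ is continuous, and Łojasiewicz's inequality bounds it on $\mathcal B$ by a constant times a positive power of $f$. For small $f$, decreasing the power absorbs the constant. $\square$

**Theorem 4.2.** *Let $F$ be real analytic, and suppose that the iterates are bounded and $F_k\to0$. Then $\sum_k\|x_{k+1}-x_k\|<\infty$ in each of the following cases:*

*(a) Algorithm 2.1 is run with $\delta<2$;*

*(b) it is run with $\delta=2$, but in Step 2 the vector $\hat d_k$ is reset to zero whenever $\|\hat d_k\|>K\|d_k\|$, for a fixed $K\ge0$.*

*Proof.* In both cases (2.1) holds. Let $k$ be large, put $f=\|F_k\|$, and take $h$ from (4.1). We may assume that $f^\rho\le1/2$. The vector $d_k$ minimizes $\|F_k+J_kd\|^2+\lambda_k\|d\|^2$. Comparing it with $uh$, $0\le u\le1$, and using convexity gives

$$Pred_k\ge f^2-\|F_k+J_kd_k\|^2\ge\tfrac34uf^2-\lambda_ku^2f^{2\rho}.$$

For $u=\min\{1,f^{2-2\rho}/(4\lambda_k)\}$ we obtain $Pred_k\ge uf^2/2$. Also, (2.1) gives

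$$\|s_k\|\le Pred_k/\sqrt{\lambda_kPred_k}.$$

If $u<1$, these inequalities yield $\|s_k\|\le\sqrt8\,f^{\rho-2}Pred_k$. If $u=1$, they yield $\|s_k\|\le\sqrt{2/m}\,f^{(1-\delta/2)-2}Pred_k$, which suffices in case (a). For $\delta=2$, comparison with $h$ gives

$$\|F_k+J_kd_k\|^2+\lambda_k\|d_k\|^2\le(f^2+\lambda_k)f^{2\rho},\tag{4.2}$$

so $\|d_k\|\le\sqrt{1+1/m}\,f^\rho$. In case (b) with $u=1$ we therefore have $\|s_k\|\le(1+K)\|d_k\|\le Cf^{\rho-2}Pred_k$.

Thus there are $C'>0$ and $\beta\in(0,1)$ such that every accepted step with $k$ large satisfies

$$\|s_k\|\le C'\|F_k\|^{\beta-2}\big(\|F_k\|^2-\|F_{k+1}\|^2\big)\le\frac{2C'}\beta\big(\|F_k\|^\beta-\|F_{k+1}\|^\beta\big).$$

The last inequality uses concavity. Summing over $k$ completes the proof. $\square$

Together with Theorem 3.6, this shows that $\delta=2$ is the only exponent allowed in [6] for which bounded iterates with vanishing residual can fail to converge on an analytic system. In the setting of [6, Section 3], estimates (3.32) and (3.35) of that paper give $\|\hat d_k\|=o(\|d_k\|)$. The cubically convergent steps studied there eventually pass the test in (b) for every $K>0$.

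Finally, consider any bounded run on an analytic system with $\delta=2$, $F_k\to0$ and all iterations very successful. Then $\mu_k=m$ for large $k$, and (4.2) gives $d_k\to0$ and $\|F_k+J_kd_k\|=o(\|F_k\|)$. By (2.1),

$$Pred_k\ge\|F_k\|^2\big(1+2m\|s_k\|^2-o(1)\big).$$

Since $p_2Pred_k<Ared_k\le\|F_k\|^2$, we obtain

$$\limsup_{k\to\infty}\,2m\|s_k\|^2\le\frac1{p_2}-1 .$$

The bound (3.1) on the jumps is therefore necessary for such runs, apart from the equality case and the replacement of $m$ by $\mu_1$, which may be chosen arbitrarily close to $m$.
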